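# Two-Layer Networks Memorize One Real Label per Hidden Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

One hidden layer of about $N/d$ threshold neurons can fit any binary labeling of $N$ points in general position in $\mathbb R^d$. For real labels, counting parameters shows that roughly $N/d$ neurons are necessary, but the published constructions use $4N/d$ ReLU neurons or $2N/d$ smooth ones. We show that the correct leading constant is $1$. For every fixed $d$, a hidden layer of $N/d+o(N)$ neurons fits arbitrary real labels exactly, on every set of $N$ points in general position. The result covers ReLU, leaky ReLU, softplus, GELU, SiLU, the logistic function and tanh. The proof studies the hyperplane arrangement that the data define in the parameter space of one neuron. We show that almost all of this arrangement can be peeled off in long grids, and that a grid lets a network control $d$ labels per neuron.

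## 1 Introduction

One of the oldest questions about neural networks is how many neurons they need in order to fit a data set exactly. Baum (1988) showed that $\lceil N/d\rceil$ threshold neurons realize any binary labeling of $N$ points in general position in $\mathbb R^d$. Such a network has about $N$ hidden weights, one for each label.

Regression is harder, because the network must match values as well as signs. Bubeck et al. (2020) extended Baum's construction to real labels with $4\lceil N/d\rceil$ ReLU neurons. For smooth activations and generic data, Zhang et al. (2021) and Madden and Thrampoulidis (2024) showed that about $2N/d$ neurons suffice. The latter authors note that this is optimal up to a factor of about two.

That factor has a common source. It is enough to build a network that vanishes on the data and whose outputs can be perturbed in every direction. The easy way to make a network vanish is to subtract a copy of it from itself, and the copy adds no new directions. We ask whether this doubling can be avoided on arbitrary data, and prove that asymptotically it can. Appendix A reviews further related work.

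Our construction uses long chains of distinct neurons whose contributions cancel telescopically. Each neuron in a chain controls $d$ labels. Most of the work is to prove that every data set can be almost covered by chains that do not spoil one another's labels. We obtain the following.

| Results on Networks | Results on Arrangements |
|---|---|
| 1. For fixed $d$, width $N/d+o(N)$ fits all real labels on every data set in general position. | 1. Every simple arrangement of $N$ hyperplanes in $\mathbb R^d$ has $\Omega(N^d)$ grids of a given size, each crossed by $O(1)$ other hyperplanes. |
| 2. This holds for all ReLU-like and all sigmoidal activations. | 2. The grids can be chosen so that those sharing a hyperplane are rarely crossed by a common one. |
| 3. The width is optimal up to a factor $1+1/d$ for ReLU, and $1+2/d$ for any locally Lipschitz activation. | 3. For some $r\ge1$, there are $r$ disjoint grids crossed by at most $r$ hyperplanes in total. |

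## 2 Preliminaries

**Networks:** A network of width $m$ with activation $\sigma$ is a function
$$f(x)=\sum_{j=1}^m a_j\,\sigma(w_j^Tx+b_j).$$
A set $X\subset\mathbb R^d$ is in *general position* if any $d+1$ or fewer of its points are affinely independent. Let $m_\sigma(X)$ be the least width at which every $y\in\mathbb R^X$ is the restriction of a network to $X$. Let $m_\sigma(N,d)$ be the maximum of $m_\sigma(X)$ over sets of $N$ points in general position.

**Activations:** We call a continuous $\sigma$ *ReLU-like* if $\sigma(z)/z$ has distinct finite limits as $z\to+\infty$ and $z\to-\infty$. Examples are ReLU, leaky ReLU, softplus, ELU, GELU and SiLU. We call it *sigmoidal* if it is bounded and strictly increasing, as the logistic function and tanh are.

**The Arrangement:** Let $|X|=N\ge d$. Choose a point $p$ on no hyperplane spanned by $X$. The affine functions $g$ on $\mathbb R^d$ with $g(p)=1$ form a $d$-dimensional affine space. We identify $x\in X$ with the hyperplane $\{g:g(x)=0\}$ in this space.

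The resulting arrangement is *simple*: any $d$ hyperplanes meet in exactly one point, called a *vertex*, and no $d+1$ meet. Any $d-1$ of them meet in a *line*, which each of the others crosses at its own vertex. We number the vertices of a line consecutively and measure distance along it in *steps*.

**Grids and Intruders:** Take $d$ lists $(x_{a,1},\dots,x_{a,t_a})$, one for each *direction* $a\in[d]$, with all entries distinct hyperplanes. For $\mathbf i=(i_1,\dots,i_d)$, let $g_{\mathbf i}$ be the common vertex of $x_{1,i_1},\dots,x_{d,i_d}$. The lists form a *grid of shape* $(t_1,\dots,t_d)$ if there are signs $\epsilon_{a,j}=\pm1$ with
$$\operatorname{sign} g_{\mathbf i}(x_{a,j})=\epsilon_{a,j}\operatorname{sign}(j-i_a)\qquad\text{for all }\mathbf i,a,j .$$
Combinatorially, the lists cross like the coordinate planes of a rectangular lattice. A *$k$-grid* has shape $(k,\dots,k)$.

The listed hyperplanes are the *members* of the grid, and the $g_{\mathbf i}$ are its vertices. The *slice* of a member is the set of grid vertices on it. An *$a$-line* is the intersection of one member from each list other than list $a$. An *intruder* is a non-member that separates two grid vertices. Deleting a final segment of a list leaves a grid and creates no new intruders.

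**Setting and Protecting Labels:** Let $Q,P\subset X$ be disjoint. We say that $c$ neurons *set $Q$ and protect $P$* if the following holds for all $R,\eta>0$. There are networks $f_y$ of width $c$, with parameters continuous in $y\in[-R,R]^Q$, such that $|f_y-y|\le\eta$ on $Q$ and $|f_y|\le\eta$ on $P$.

## 3 Theoretical Results on Memory Capacity

This section states the results and sketches the arguments. Complete proofs appear in Appendix B.

**Theorem 3.1 [Upper Bound].** *Let $\sigma$ be ReLU-like or sigmoidal. For every $d\ge1$ and $k\ge2$ there is a constant $C(d,k)$, independent of $\sigma$, such that for all $N$,*
$$m_\sigma(N,d)\le\Big(1+\frac6k\Big)\frac Nd+C(d,k).$$
*In particular, $m_\sigma(N,d)\le N/d+o(N)$ for every fixed $d$.*

To our knowledge this improves on all earlier bounds for large $N$, when $d\ge2$ for ReLU and when $d\ge3$ for sigmoidal activations. Unlike the $2N/d$ bounds, it excludes no data set in general position.

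The first ingredient turns a grid into a small network.

**Lemma 3.2.** *Let $\sigma$ be ReLU-like or sigmoidal, and let $k\ge2$. For any $k$-grid, $k+3$ neurons set its $kd$ members and protect all other points except its intruders. Three neurons set any single point and protect all others.*

The diagonal vertices $g_1,\dots,g_k$ of the grid are affine functions, and $g_i$ vanishes on a block of $d$ members. We build a ReLU network that agrees with $\pm Mg_i$ on block $i$, for a large $M$. It oscillates steeply and passes through zero at every member. Adding an affine function to each piece then sets $d$ labels per piece.

The intruders are the obstacle. A grid may have far more intruders than members, and their labels are spoiled. Our main geometric result says that grids can share their intruders.

**Theorem 3.3 [Grid Packing].** *For every $d\ge1$ and $k\ge2$ there is $N_0\ge d$ with the following property. Every simple arrangement of $N\ge N_0$ hyperplanes in $\mathbb R^d$ contains $r\ge1$ pairwise disjoint $k$-grids, together with a set $W$ of at most $r$ other hyperplanes that includes all their intruders.*

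Repairing $W$ therefore costs at most three neurons per grid. Section 3.2 outlines the proof of Theorem 3.3, and Section 4 derives Theorem 3.1 from it.

The upper bound should be compared with the standard parameter count.

**Theorem 3.4 [Lower Bound].** *If $\sigma$ is locally Lipschitz, then $m_\sigma(X)\ge |X|/(d+2)$ for every $X$. For ReLU, $m_\sigma(X)\ge|X|/(d+1)$.*

### 3.1 Asymptotic Behavior

Theorems 3.1 and 3.4 together determine the leading constant.

**Corollary 3.5.** *Let $\sigma$ be locally Lipschitz and either ReLU-like or sigmoidal. Then*
$$\frac d{d+2}\le\liminf_{N\to\infty}\frac{m_\sigma(N,d)}{N/d}\le\limsup_{N\to\infty}\frac{m_\sigma(N,d)}{N/d}\le1 .$$
*Hence the least $c$ such that $m_\sigma(N,d)\le cN/d+o(N)$ holds in every dimension is $c=1$.*

### 3.2 Bounds on Shared Intruders

We now consider a sequence of simple arrangements with $d$ fixed and $N\to\infty$. Asymptotic notation refers to this sequence.

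A *bundle* is a list of distinct hyperplanes, and its first entry is its *anchor*. Take a tuple $(u_1,\dots,u_d)$ of pairwise disjoint bundles. Its anchors meet in its *anchor vertex*. The tuple is *$\ell$-tight* if, for each $a$, every hyperplane of $u_a$ crosses the line of the other $d-1$ anchors within $\ell$ steps of the anchor vertex.

**Lemma 3.6 [Stacking].** *Fix $t_1,\dots,t_d,\ell,s$. For each $a$, let $\mathcal U_a$ be a set of $O(N)$ bundles of size $t_a$. Let $E\subset\prod_a\mathcal U_a$ consist of $\Omega(N^d)$ $\ell$-tight tuples. Then there are $\Omega(N^d)$ grids, each with $O(1)$ intruders, such that in each grid:*

1. *list $a$ is a concatenation of $s$ bundles from $\mathcal U_a$, each possibly reordered;*
2. *every choice of one of these bundles per direction belongs to $E$.*

We cut space into simplices that each meet a bounded number of hyperplanes. Many simplices contain a dense part of $E$. In each of them, Ramsey's theorem gives a configuration with uniform signs, and convexity forces it to be a grid. Cuttings have been used in this way to find local configurations by Solymosi (2006); see also Mirzaei and Suk (2021) on grids in the plane.

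Applying the lemma to bundles of size one already gives many grids. These may still be useless to us. If every data point has a close twin, for example, the twins of the members can be intruders, and they are not shared with disjoint grids. The next lemma removes this difficulty.

**Lemma 3.7.** *Fix $k\ge2$. Along some subsequence there are families $\mathcal G$ of $\Omega(N^d)$ grids of one fixed shape, with all lists of length at least $k$ and with $O(1)$ intruders each, such that only $o(N^{2d-1})$ ordered pairs of grids in $\mathcal G$ share both a member and an intruder.*

An intruder that often accompanies a member must run alongside it, so it can be absorbed into the member's bundle. We start from an extremal family of bundles, for which no such absorption is possible.

To deduce Theorem 3.3, we take for $W$ a small random set and keep the grids whose intruders all lie in $W$. Few grids survive. Lemma 3.7 shows, however, that conflicts between survivors are thinned out in proportion. The number of disjoint survivors is then linear in $N$, with a constant that does not depend on the density of $W$.

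## 4 Algorithm for Assembling the Network

Algorithm 1 peels the data set and then fits the pieces in the opposite order. A grid found at a late stage may spoil the labels of points removed earlier. This does no harm, because those points are fitted afterwards.

**Algorithm 1: Construction of the Network**

1. Put $X_1=X$ and $j=1$.
2. While $|X_j|\ge N_0$, apply Theorem 3.3 to $X_j$. Remove the resulting grids and the set $W_j$ to obtain $X_{j+1}$, and increase $j$.
3. Set the remaining points one at a time.
4. From the last stage to the first, set the members of each grid of stage $j$, and then set the points of $W_j$ one at a time.

By Lemma 3.2, each step protects all points set before it. There are at most $N/(kd)$ grids. Each costs $k+3$ neurons, plus at most three for its share of $W_j$. The total width is therefore at most
$$(k+6)\frac N{kd}+3N_0. \tag{1}$$
The labels are now matched approximately, by parameters that depend continuously on them. Brouwer's fixed-point theorem makes the match exact without adding neurons.

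## 5 Discussion and Future Work

On large data sets, a two-layer network stores real labels at the rate that Baum obtained for binary ones, one label per hidden weight. In particular, the factor two in constructions that pair each neuron with a copy is not inherent.

The result has limitations. The dimension is fixed while $N$ grows, and the proof gives no explicit value for $C(d,k)$. It does not show that $(1+o(1))N/d$ neurons suffice whenever $N/d\to\infty$. For a fixed dimension, a factor $1+1/d$ remains between our bounds for ReLU, and a factor $1+2/d$ for other activations. Finally, the weights may be very large, and we make no claim about finding them by gradient descent. An effective version of Theorem 3.3, even for random data, would be a natural next step.

# Appendix

## A Detailed Related Work

Several constructions first project the data onto a line. This gives $N$ ReLU neurons (Zhang et al., 2017), or about $N/2$ sigmoidal neurons (Sontag, 1992). The networks in Lemma 3.2 are $d$-dimensional relatives of these zigzag interpolants.

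The idea of handling $d$ points at once with a hyperplane through them is due to Baum (1988). Soudry and Hoffer (2017) adapted it to fit binary labels with $4\lceil N/(2d-2)\rceil$ leaky ReLUs without biases. Bubeck et al. (2020) used it for real labels. These constructions isolate each group of points in its own thin slab and pay for both sides of the slab. In a grid, that overhead is paid once for $k$ groups.

A second line of work studies the rank of the Jacobian with respect to the parameters. It is known to be full at or near width $N/d$ for smooth activations on generic data (Zhang et al., 2021; Madden and Thrampoulidis, 2024), and for most binary activation matrices, whether realizable or not (Karhadkar et al., 2023). For random data and weights it is full up to logarithmic factors in the width (Montanari and Zhong, 2022). Full rank only shows that some open set of label vectors can be fitted. The passage to all label vectors is where the width doubles.

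Deeper networks need fewer neurons (Yun et al., 2019). With discrete labels and separated inputs, they can even use fewer parameters than data points (Vardi et al., 2022). Those results concern a different model from ours.

## B Proofs of Theoretical Results

Besides Brouwer's theorem, we use four standard results.

**Cuttings** (Chazelle and Friedman, 1990). Given $N$ hyperplanes in $\mathbb R^d$ and $1\le D<N$, space can be covered by at most $C_d(N/D)^d$ full-dimensional closed simplices, each with its interior met by at most $D$ hyperplanes. Here a simplex is a possibly unbounded intersection of at most $d+1$ half-spaces.

**Boxes** (Erdős, 1964). For all $d,S$ and $\gamma>0$, and all large $n$, every subset of $[n]^d$ of size at least $\gamma n^d$ contains a product of $d$ sets of size $S$.

**Product Ramsey Theorem** (Graham et al., 1990). For all $d,c,S'$ there is $S$ with the following property. If $|Y_1|=\dots=|Y_d|=S$, then every $c$-coloring of $\prod_a\binom{Y_a}2$ is constant on $\prod_a\binom{Y'_a}2$ for some subsets $Y'_a\subset Y_a$ of size $S'$.

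**Turán's Theorem.** A graph with $V\ge1$ nodes and $e$ edges has an independent set of size at least $V^2/(V+2e)$.

### B.1 From Grids to Networks

*Proof of Lemma 3.2.* For $1\le i\le k$, let $g_i=g_{(i,\dots,i)}$ and $B_i=\{x_{1,i},\dots,x_{d,i}\}$. Extend the diagonal by
$$g_0=g_1+\tau(g_1-g_k),\qquad g_{k+1}=g_k+\tau(g_k-g_1),$$
with $\tau>0$ small. By the definition of a grid, each $x\in B_i$ has a sign $\epsilon(x)$ such that
$$\operatorname{sign}g_j(x)=\epsilon(x)\operatorname{sign}(i-j),\qquad 0\le j\le k+1. \tag{2}$$
Let $P$ be the set of points that are neither members nor intruders. At a point of $P$, all of $g_0,\dots,g_{k+1}$ have the same nonzero sign. Each $B_i$ is affinely independent, so any values on $B_i$ extend to an affine function, linearly in those values.

**ReLU.** Let $u_i$ be affine with $u_i(x)=\epsilon(x)y(x)$ on $B_i$, and put $u_0=u_{k+1}=0$. Define $L_i=(-1)^iMg_i+u_i$ and
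$$\Delta_0=L_0,\qquad \Delta_j=L_j-L_{j-1}\quad(1\le j\le k+1),\qquad \Delta_{k+2}=-L_{k+1}.$$
Then $\sum_j\Delta_j=0$. Put $z_j=(-1)^j\Delta_j$, so that
$$z_0=Mg_0,\qquad z_j=M(g_{j-1}+g_j)+(-1)^j(u_j-u_{j-1}),\qquad z_{k+2}=Mg_{k+1}.$$
The network
$$F=\sum_{j=0}^{k+2}(-1)^j\max(z_j,0)$$
equals the sum of the $\Delta_j$ over the active neurons.

Take $M$ large, uniformly over $y\in[-R,R]^Q$, where $Q$ is the set of members. At a point of $P$, all neurons or none are active, so $F=0$. At $x\in B_i$, equation (2) shows that $z_j(x)$ has sign $\epsilon(x)$ for $j\le i$ and sign $-\epsilon(x)$ for $j>i$. Thus $F(x)=L_i(x)$ if $\epsilon(x)=1$, and $F(x)=-L_i(x)$ otherwise. Since $g_i(x)=0$, both cases give $F(x)=y(x)$.

**ReLU-like activations.** Let $\alpha\ne\beta$ be the limits of $\sigma(z)/z$ at $+\infty$ and $-\infty$. As $\lambda\to\infty$,
$$\sigma(\lambda z)/\lambda\to\beta z+(\alpha-\beta)\max(z,0)$$
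uniformly on bounded sets. The linear terms cancel, because $\sum_j(-1)^jz_j=0$. Hence $\sum_j(-1)^j\sigma(\lambda z_j)/(\lambda(\alpha-\beta))$ converges to $F$ on $X$, uniformly in $y$.

**Sigmoidal activations.** The output weights below sum to zero, so we may shift and scale $\sigma$ to have range $(0,1)$. Let $p_j=(-1)^j2R$ for $0\le j\le k$, and let $p_{-1}=p_{k+1}=0$. Put $a_j=p_j-p_{j-1}$ and
$$F=\sum_{j=0}^{k+1}a_j\,\sigma(Mg_j+u_j).$$
Here $u_0=u_{k+1}=0$, and $u_i$ is affine with $u_i(x)=\sigma^{-1}(1/2+y(x)/a_i)$ on $B_i$. This is defined and continuous in $y$, because $|a_i|=4R$.

Let $M\to\infty$. On $P$, the limit of $F$ is zero. At $x\in B_i$, the neurons $j\ne i$ contribute $p_{i-1}$ or $-p_i$, according to $\epsilon(x)$. Both equal $-a_i/2$. So $F(x)\to a_i(\sigma(u_i(x))-1/2)=y(x)$, uniformly in $y$.

**A single point.** Let $g$ be affine and vanish at $x$ but at no other point of $X$. For ReLU, use
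$$y(x)\big[\max(Mg+1,0)-2\max(Mg,0)+\max(Mg-1,0)\big].$$
The linear terms cancel again, so this transfers to every ReLU-like activation. For sigmoidal $\sigma$, use $y(x)[\sigma(Mg+1)-\sigma(Mg-1)]/(\sigma(1)-\sigma(-1))$. ∎

### B.2 Constructing Grids

We first record some counting facts. Shapes, bundle sizes and $\ell$ are fixed.

**Lemma B.1.**

1. *In a grid with $O(1)$ intruders, any two grid vertices on an $a$-line are $O(1)$ steps apart. Hence its lists, in any reordering, form an $O(1)$-tight tuple.*
2. *A vertex is the anchor vertex of $O(1)$ $\ell$-tight tuples, and a vertex of $O(1)$ grids with at most $\ell$ intruders. A hyperplane belongs to $O(N^{d-1})$ such tuples or grids.*
3. *Suppose $\Omega(N^d)$ $\ell$-tight tuples use $O(N)$ bundles in total. After discarding at most half of the tuples, every hyperplane lies in $O(1)$ of the bundles still in use.*

*Proof.* (1) Between two grid vertices, an $a$-line is crossed only by members of list $a$ and by intruders.

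(2) Given the anchor vertex, there are $d!$ ways to assign its hyperplanes to directions. There are then at most $2\ell$ choices for each remaining hyperplane. A hyperplane $x\in u_a$ meets the line of the other anchors in one of the $O(N^{d-1})$ vertices on $x$, and this vertex determines the anchor vertex up to $O(1)$ choices. The claims for grids follow from (1).

(3) Only $O(N/L)$ hyperplanes lie in more than $L$ bundles. By (2), they belong to $O(N^d/L)$ tuples. Discard these, for a large constant $L$. ∎

*Proof of Lemma 3.6.* Apply Lemma B.1(3). Then, for each direction and each anchor, keep one bundle with that anchor, chosen at random. In expectation a constant fraction of $E$ survives. We may therefore assume that anchors determine their bundles, and that $|E|\ge cN^d$ for a constant $c>0$.

**Localization.** Take a cutting with a constant parameter $D\ge d\,2^{d+1}$. A hyperplane that meets a simplex but not its interior contains one of its faces. There are at most $2^{d+1}$ faces, each in at most $d$ hyperplanes. So at most $2D$ hyperplanes meet each simplex.

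Assign each tuple to one simplex containing its anchor vertex. Call a simplex *rich* if it receives at least $cD^d/(2C_d)$ tuples. The other simplices receive at most $cN^d/2$ tuples in total, and no simplex receives more than $(2D)^d$. Hence $\Omega(N^d)$ simplices are rich.

In a rich simplex, the anchor tuples form a subset of $[2D]^d$ whose density is bounded below independently of $D$. Given any constant $S$, we can thus fix $D$ so that this subset contains a product $Y_1\times\dots\times Y_d$ with $|Y_a|=S$.

**Uniform signs.** Order each $Y_a$ arbitrarily. A choice of two anchors from each $Y_a$ gives $2t_a$ indexed hyperplanes in direction $a$. Form all vertices that use one of these hyperplanes from each direction. Color the choice by the signs of these vertices at all the indexed hyperplanes. The number of colors is bounded.

For large $S$, the product Ramsey theorem gives homogeneous subsets of any prescribed size. Drop the last anchor of each, so that every remaining anchor is the first of some pair. Write $x(a,i,p)$ for entry $p$ of bundle $i$ in direction $a$. Write $g(\mathbf i,\mathbf p)$ for the common vertex of the hyperplanes $x(a,i_a,p_a)$, $a\in[d]$. Homogeneity says:

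> (H) The sign of $g(\mathbf i,\mathbf p)$ at $x(a,j,q)$ depends only on $a$, $q$, $\mathbf p$ and $\operatorname{sign}(j-i_a)$.

Consider an *anchor $a$-line*, which is the intersection of one anchor from each other direction. By (H), the anchor $x(a,j,1)$ has one sign at the anchor vertices of smaller index on this line, and one sign at those of larger index. Neither sign depends on $j$. If they were equal, each of three or more collinear points would have all the others on one side of it, which is impossible. So the anchors cross the line in index order.

Keep every $(2\ell+1)$-th index, and renumber the kept indices as $0,\dots,s+1$. By tightness, the bundles now cross every anchor $a$-line in disjoint stretches, in index order. In particular, bundles in the same direction are disjoint. Bundles in different directions are disjoint by the definition of tightness.

**Convexity.** Consider the vertices $g=g(\mathbf i,\mathbf p)$ with $1\le i_b\le s$ whenever $p_b\ne1$. Let $g^{(a)}$ be the vertex obtained by resetting $p_b$ to $1$ for all $b\ne a$. We claim:

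- (i) $g$ lies in the convex hull of the anchor vertices;
- (ii) for each $a$, the vertices $g$ and $g^{(a)}$ have the same signs at all hyperplanes of direction $a$.

We use induction on the number of $b$ with $p_b\ne1$. If there is none, both claims are trivial. Otherwise take any such $b$, and obtain $g^\pm$ from $g$ by replacing $(i_b,p_b)$ with $(i_b\pm1,1)$.

By (ii) for $g^\pm$, their signs at $x(b,i_b,p_b)$ equal those of the anchor vertices with indices $i_b\pm1$ on an anchor $b$-line. These signs are opposite. Since $g^-,g,g^+$ are collinear, $g$ lies between $g^-$ and $g^+$. This proves (i).

Now let $a\ne b$. By the induction hypothesis and (H), both $g^-$ and $g^+$ have the same signs as $g^{(a)}$ in direction $a$. Hence so does $g$. This proves (ii) whenever $p_b\neq 1$ for some $b\ne a$. In the remaining case $g=g^{(a)}$.

**The grid.** For each $a$, fix one anchor $a$-line. List the hyperplanes of bundles $1,\dots,s$ in the order in which they cross it. By (ii) and (H), the signs of $g(\mathbf i,\mathbf p)$ in direction $a$ are those of the point where $x(a,i_a,p_a)$ crosses this line. So the lists form a grid, and it has properties 1 and 2.

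By (i), its vertices lie in the simplex, so it has at most $2D$ intruders. It contains the anchor vertex of a tuple assigned to that simplex, so only $O(1)$ rich simplices can yield the same grid. This gives $\Omega(N^d)$ grids. ∎

### B.3 Sharing Intruders

*Proof of Lemma 3.7.* For $\mathbf t\in[k]^d$ and an integer $\ell\ge0$, call $(\mathbf t,\ell)$ *attainable* if the following holds along some subsequence. There are $\Omega(N^d)$ grids of shape $\mathbf t$, with at most $\ell$ intruders each, that together use only $O(N)$ distinct lists.

Single vertices show that $((1,\dots,1),0)$ is attainable. Choose an attainable pair with $\sum_at_a$ maximal and, for this $\mathbf t$, with $\ell$ minimal. Pass to the corresponding subsequence, and let $E$ be the family of grids.

Regard the lists of $E$ as bundles. By Lemma B.1, $E$ consists of $O(1)$-tight tuples, and we may assume that each hyperplane lies in $O(1)$ bundles. Apply Lemma 3.6 with $s=k$. In each direction with $t_a=k$, keep only the first bundle. Call the resulting family $\mathcal G$.

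By Lemma B.1(2), $|\mathcal G|=\Theta(N^d)$. Its grids have one shape, lists of length at least $k$, and $O(1)$ intruders. For each of them, fix a decomposition into bundles as in Lemma 3.6.

Fix $\delta>0$. Call a pair of hyperplanes $(x,y)$ *popular* if at least $\delta N^{d-1}$ grids of $\mathcal G$ have $x$ as a member and $y$ as an intruder. There are $O(N)$ popular pairs.

**Claim.** Only $o(N^d)$ grids of $\mathcal G$ have a member and an intruder that form a popular pair.

Suppose not. Along a subsequence, there are then a direction $a$ and $\Omega(N^d)$ grids $G$ with a popular pair $(x,y)$ such that $x$ is in list $a$. Let $u$ be the bundle of $G$ that contains $x$. Only $O(N)$ pairs $(u,y)$ arise.

We first discard the grids in which $y$ separates two vertices of the slice of some $x'\in u$. This cannot happen if $d=1$. If $d\ge2$, then $y$ crosses the segment between two neighboring vertices of that slice. The crossing point is one of the $O(N^{d-2})$ vertices on both $x'$ and $y$, and it is $O(1)$ steps from a vertex of $G$. By Lemma B.1(2), we discard only $O(N)\cdot O(N^{d-2})$ grids. In the $\Omega(N^d)$ remaining grids, $y$ has constant sign on the slice of every member of $u$.

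*Case 1: $t_a<k$.* Since $y$ is an intruder, some vertex of $G$ has the opposite sign to the slice of $x$. So $y$ crosses an $a$-line of $G$ between two grid vertices. Write this line as the intersection of members $z_b$, for $b\ne a$.

For each $b\ne a$, take the bundle of $G$ containing $z_b$, and reorder it to make $z_b$ its anchor. In direction $a$, take $u$ with $y$ appended. By Lemma B.1(1), this tuple is $O(1)$-tight. Its anchor vertex is a vertex of $G$, so we obtain $\Omega(N^d)$ distinct tuples. Together they use $O(N)$ bundles.

Lemma 3.6 with $s=1$ now gives an attainable pair in which $t_a$ has grown by one. This contradicts maximality.

*Case 2: $t_a=k$.* Now list $a$ of $G$ consists of $u$ alone, so $y$ has constant sign on every slice in direction $a$. It takes both signs, and it changes sign at most once along a line. Hence, for some $1\le j<k$, it separates the first $j$ slices from the others.

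Keep one bundle of $G$ in every other direction. This gives a grid $G_0$ with the same members and vertices as a grid of $E$. So $G_0$ has at most $\ell$ intruders, and $y$ is one of them.

Insert $y$ after position $j$ in list $a$, and delete the last member of that list. Each new vertex lies strictly between corresponding vertices of slices $j$ and $j+1$. The result $G_1$ is therefore a grid of shape $\mathbf t$. Its vertices lie in the convex hull of those of $G_0$, and strictly on one side of the deleted member. Thus every intruder of $G_1$ is an intruder of $G_0$ other than $y$.

The grids $G_1$ use $O(N)$ lists. There are $\Omega(N^d)$ of them, because $G_1$ shares a vertex with $G$. So $(\mathbf t,\ell-1)$ is attainable, which contradicts minimality. The claim follows.

Finally, count the ordered pairs $(G,G')$ that share a member and an intruder. Those in which $G$ has a popular pair number $o(N^d)\cdot O(N^{d-1})$, by the claim and Lemma B.1(2). The rest number at most $C\delta N^{2d-1}$, with $C$ independent of $\delta$. Since $\delta$ is arbitrary, the total is $o(N^{2d-1})$. ∎

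*Proof of Theorem 3.3.* Suppose that there is a sequence of counterexamples with $N\to\infty$. Take $\mathcal G$ from Lemma 3.7. After passing to a subfamily and a subsequence, all its grids have exactly $q$ members and exactly $h$ intruders, for constants $q$ and $h$. There are constants $c_1,c_2>0$ such that $|\mathcal G|\ge c_1N^d$ and at most $c_2N^{2d-1}$ ordered pairs of grids share a member.

Put each hyperplane in $W$ independently with probability
$$\rho=\min\Big\{\frac1{2q},\ \frac{c_1^2}{10c_2}\Big\}.$$
A grid *survives* if $W$ contains all its intruders and none of its members. This has probability $\pi=\rho^h(1-\rho)^q\ge\rho^h/2$.

Let $V$ be the number of survivors, so that $\mathbb EV\ge\pi c_1N^d$. Let $Z$ count the ordered pairs of survivors that share a member, including equal pairs. Two grids with no common intruder both survive with probability at most $\rho^{2h}\le4\pi^2$. Since $\pi$ is a positive constant, Lemma 3.7 gives, for large $N$,
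$$\mathbb EZ\le4\pi^2c_2N^{2d-1}+o(N^{2d-1})\le5\pi^2c_2N^{2d-1}.$$

Let $r$ be the largest number of pairwise disjoint survivors. Turán's theorem gives $r\ge V^2/Z$, where we read $0/0$ as $0$. By the Cauchy–Schwarz inequality,
$$\mathbb Er\ge\frac{(\mathbb EV)^2}{\mathbb EZ}\ge\frac{c_1^2}{5c_2}\,N>\rho N=\mathbb E|W| .$$
So $r>|W|$ for some outcome. Truncate these $r$ grids to $k$-grids, which adds no intruders. The arrangement then satisfies the theorem, a contradiction. ∎

### B.4 Bounds on the Width

*Proof of Theorem 3.1.* Algorithm 1 partitions $X$ into sets $Q_1,\dots,Q_s$, listed in the order in which they are set. Consider a grid of stage $j$. The points set before it lie in $X_{j+1}$ or in other grids of that stage. They belong to $X_j\setminus W_j$, so none is an intruder. By Lemma 3.2, each $Q_i$ can therefore be set while protecting $Q_1\cup\dots\cup Q_{i-1}$. The total width is bounded by (1).

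For $y\in[-1,1]^X$, start with $F_0(y)=0$. Obtain $F_i(y)$ by adding to $F_{i-1}(y)$ the network that sets $Q_i$ to the residual $y-F_{i-1}(y)$, with tolerance $\eta=1/(2s)$. By induction, the residual is continuous in $y$, and hence bounded on the cube. So one value of $R$ serves for all $y$ at each step.

The map $F_s:[-1,1]^X\to\mathbb R^X$ is continuous and satisfies $\|F_s(y)-y\|_\infty\le1/2$. Let $\|y^*\|_\infty\le1/2$. The map $y\mapsto y^*+y-F_s(y)$ sends the cube to itself, so it has a fixed point by Brouwer's theorem. At that point $F_s(y)=y^*$.

Scaling the output weights gives every vector in $\mathbb R^X$. This proves the bound with $C(d,k)=3N_0$. ∎

*Proof of Theorem 3.4.* The map from parameters to outputs is a locally Lipschitz map $\mathbb R^{m(d+2)}\to\mathbb R^X$. Its image has measure zero if $m(d+2)<|X|$. For ReLU, homogeneity lets us take every $a_j=\pm1$. The image is then a finite union of locally Lipschitz images of $\mathbb R^{m(d+1)}$, and it has measure zero if $m(d+1)<|X|$. ∎
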